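# RELAY: Distributed Nonconvex Optimization with Repeated Compression, Near-Optimal Round Complexity on Trees, and the Limits of Variance Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the cost of distributed nonconvex optimization when messages are compressed several times on their way to the server. The method DASHA of Tyurin and Richtárik (2022) handles two layers of noise, sampling and compression, and pays only the sum of their separate costs. We ask whether this remains possible with more layers. For any aggregation tree with $n$ nodes and an unbiased compressor on every edge, our method RELAY finds an $\varepsilon$-stationary point in $\mathcal O(\tau\log^3 n/\varepsilon)$ rounds after a short start-up phase. Here $\tau$ is a first-passage percolation quantity in which each compressor's variance parameter acts as a mean delay. If no relay serves more than two thirds of the nodes, every randomized first-order method needs $\Omega(\tau/\varepsilon)$ rounds in the worst case. For layered trees we obtain closed forms. Two layers always separate, up to a logarithmic factor, but three need not. For example, with a fixed number $D\ge3$ of private hops per node, the optimal complexity is $\Theta((1+\omega/n^{1/D})/\varepsilon)$, whereas one hop costs $\Theta((1+\omega/\sqrt n)/\varepsilon)$.

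## 1 Introduction

A gradient often passes through several random operations before it reaches the server. It is subsampled on a device, quantized for transmission, added to other gradients at a gateway, and quantized again. The gateway may also be unavailable for a while. Each operation can be modeled as an unbiased compressor, and composing compressors multiplies their second-moment bounds.

Tyurin and Richtárik (2022) showed that this product can be avoided for sampling followed by compression. With $m$ functions per node and batch size $B$, the round complexity of their method DASHA-PAGE is proportional to
$$1+\frac{\omega}{\sqrt n}+\frac{m/B}{\sqrt{nm}}.\tag{1}$$
In this form, each layer contributes its variance parameter divided by the square root of its number of independent compressors. There is no interaction term.

*Can any number of compression layers be paid for separately? If not, what is their joint cost?*

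### 1.1 Problem formulation

We study
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},\qquad n\ge2,$$
where node $i$ can evaluate the smooth function $f_i$ and its gradient. An *$\varepsilon$-solution* is a random point $\widehat x$ with $\mathrm E\|\nabla f(\widehat x)\|^2\le\varepsilon$.

The nodes are the leaves of a finite rooted tree. The root $o$ is the server, and the remaining vertices are *relays*. An edge is named after its lower endpoint. We write $w\preceq v$ if edge $w$ lies on the path from $o$ to $v$, and $i\wedge j$ for the lowest common ancestor of $i$ and $j$. For $A\subseteq[n]$, let $\mu(A):=|A|/n$. Let $\mu_v$ be the fraction of nodes in the subtree of $v$.

### 1.2 Unbiased compressors

The class $\mathbb U(\omega)$ consists of the random maps $\mathcal C$ such that
$$\mathrm E\,\mathcal C(x)=x,\qquad \mathrm E\|\mathcal C(x)-x\|^2\le\omega\|x\|^2\qquad\text{for all }x.\tag{2}$$
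Edge $v$ carries a compressor $\mathcal C_v\in\mathbb U(\omega_v)$. Put $p_v:=1/(1+\omega_v)$.

One example is *dropout*. It returns $x/p_v$ with probability $p_v$, in which case we call the edge *open*, and returns $0$ otherwise. Dropout satisfies (2) with equality.

### 1.3 Round complexity

A round has three phases.

1. Information travels down the tree without restriction.
2. The nodes query their functions.
3. From the leaves upward, every non-root vertex submits one vector to its compressor. The vertex and its parent both see the result.

All vertices may keep state and use shared randomness. The server produces the output. On a star, this is the communication model of DASHA.

### 1.4 The passage parameter

Give the edges independent geometric lengths, $\mathrm P(G_v=k)=p_v(1-p_v)^k$ for $k\ge0$. Thus $\mathrm EG_v=\omega_v$. Set
$$Y_v:=\sum_{w\preceq v}G_w,\qquad Y_A:=\min_{i\in A}Y_i .$$
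Under dropout, $1+Y_A$ is distributed as the number of rounds that the first news from $A$ needs to reach the server (Lemma B.2).

**Definition 1.1.** The *passage parameter* of the tree is
$$\tau:=\max_{\emptyset\ne A\subseteq[n]}\sqrt{\mu(A)}\,\big(1+\mathrm EY_A\big).$$

Write $W_v:=\sum_{w\preceq v}\omega_w$ and $W:=\max_vW_v$. Taking $A$ to be the set of nodes below $v$ gives
$$1+W_v\le\tau/\sqrt{\mu_v}.\tag{3}$$
In particular, $\tau\ge1$ and $1+W\le\tau\sqrt n$.

**Table 1.** Rounds needed for an $\varepsilon$-solution, in units of $\widehat L\Delta/\varepsilon$ (Section 5). Start-up costs and factors depending only on $D$ are omitted. "Private hops" means that each node has its own path of $D$ edges with parameter $\omega$.

| Tree | Method | Rounds |
|---|---|---|
| Star | MARINA, DASHA, RELAY | $1+\omega/\sqrt n$ |
| $D$ private hops | DASHA, composed compressors | $1+(1+\omega)^D/\sqrt n$ |
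| | DASHA, repeated messages$^{(a)}$ | $1+\omega/n^{1/(2D)}$ |
| | **RELAY**, $D=2$ (Cor. 6.6) | $1+\omega\log^{3/2}n/\sqrt n$ |
| | **RELAY**, $D\ge3$ (Cor. 6.6) | $1+\omega/n^{1/D}$ |
| | **Lower bound** (Cor. 6.6) | $1+\omega/n^{1/\max\{2,D\}}$ |
| Arbitrary | **RELAY** (Cor. 6.3) | $\tau\log^3n$ |
| | **Lower bound**$^{(b)}$ (Thm. 6.4) | $\tau$ |

(a) The guarantee of DASHA when each hop averages $\lceil\omega n^{-1/(2D)}\rceil$ compressed copies. (b) Under Assumption 5.4.

## 2 Related Work

**• Compression on a star.** MARINA (Gorbunov et al., 2021) and DASHA attain the factor $1+\omega/\sqrt n$. Tyurin and Richtárik (2023) add partial participation to DASHA. Cube-root terms occur in upper bounds for stars with a compressed downlink (Gruntkowska et al., 2024; Begunov and Tyurin, 2026). Our downlink is free, and all interaction occurs on the way up.

**• Networks.** Liu et al. (2023) analyze quantized local SGD with one tier of relays. Tyurin (2026) studies optimal time complexity on graphs with limited bandwidth, where workers can choose which coordinates to forward. We know of no previous characterization for trees whose edges carry arbitrary compressors from $\mathbb U(\omega_v)$.

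**• Lower bounds.** Huang et al. (2022), He et al. (2023) and Tyurin (2025) use random loss of information to slow progress along a chain function. We follow this approach, and we split the chain into odd and even links as in Arjevani and Shamir (2015). Our chain is a variant of that of Carmon et al. (2020), with a block structure like that of Peng et al. (2026).

**• Borrowed tools.** Our relays run the EF21 recursion (Richtárik et al., 2021). Repeating such a recursion on a fixed vector appears in Huang et al. (2022). Dyadic sums come from private continual counting (Dwork et al., 2010), and multiscale gradient differences appear in Zhou et al. (2018) and Asi et al. (2021). Exponential path weights and their second moments are classical in probability on trees (Biggins, 1977; Lyons, 1992). Treating multiplicative noise through its first two moments is standard in linear control (Elia, 2005).

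## 3 Contributions

**• One parameter for general trees.** On balanced trees, $\tau$ determines the worst-case round complexity within a factor $\mathcal O(\log^3n)$. This factor does not depend on the depth, the number of relays, the parameters $\omega_v$, or $\varepsilon$. The upper bound holds on every tree, and all messages are compressed.

**• Separation stops at two layers.** For layered trees we find all interaction terms. Those involving two tiers never exceed the larger single-tier term, which explains the form of (1). Those involving three or more tiers can dominate by a power of $n$, and no method avoids them.

**• Dropout is essentially the worst compressor.** Tyurin and Richtárik (2022, Appendix D) note that partial participation is a special case of unbiased compression. Our bounds give a converse. On a balanced tree, no family of unbiased compressors is harder than dropout by more than a factor $\mathcal O(\log^3n)$ in the leading term.

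## 4 Algorithm Description

Algorithm 1 estimates the mean $\bar z$ of vectors $z_1,\dots,z_n$ held by the nodes. Each relay tracks the sum of what its children have sent. The nodes scale their inputs by weights that change over time. We will show that the output is at least as accurate, in mean square, as $\frac1n\sum_i\phi_i(Y_i)z_i$, whatever the compressors are.

> **Algorithm 1: SEND**
>
> **Input:** duration $u\ge1$, vectors $z_i$, and weights $\phi_i:\{0,1,\dots\}\to\mathbb R$ with $\phi_i(y)=0$ for $y\ge u$.
>
> 1. Set $s_v^0=0$ on every edge.
> 2. For $r=1,\dots,u$, process the vertices from the leaves upward:
>    - node $i$ sets $h_i^r=\frac1n\phi_i(u-r)z_i$;
>    - every other vertex sets $h_v^r=\sum_{c\text{ child of }v}s_c^r$;
>    - each $v\ne o$ sends $\mathcal C_v(h_v^r-s_v^{r-1})$, and both endpoints set $s_v^r=s_v^{r-1}+p_v\,\mathcal C_v(h_v^r-s_v^{r-1})$.
>
> **Output:** $h_o^u$.

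RELAY uses a sequence of such routines $\mathrm{SEND}_0,\mathrm{SEND}_1,\dots$ of increasing accuracy. Gradient differences over short intervals are sent often and crudely. Differences over long intervals are sent rarely and accurately.

> **Algorithm 2: RELAY**
>
> **Input:** $x^0$, stepsize $\gamma$, number of steps $N$, and routines $\mathrm{SEND}_k$.
>
> 1. Obtain an estimate $g^0$ of $\nabla f(x^0)$ with Algorithm 1.
> 2. For $t=1,\dots,N-1$:
>    - broadcast $x^t=x^{t-1}-\gamma g^{t-1}$;
>    - let $2^k$ be the largest power of two dividing $t$;
>    - node $i$ sets $z_i=\nabla f_i(x^t)-\nabla f_i(x^{t-2^k})$;
>    - the server sets $g^t=g^{t-2^k}+\mathrm{SEND}_k(z_1,\dots,z_n)$.
>
> **Output:** $\widehat x$, uniform on $\{x^0,\dots,x^{N-1}\}$.

## 5 Assumptions

**Assumption 5.1.** $f(x^0)-\inf f\le\Delta$.

**Assumption 5.2.** Each $\nabla f_i$ is $L_i$-Lipschitz, and $\frac1n\sum_iL_i^2\le\widehat L^2$.

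**Assumption 5.3.** $\mathcal C_v\in\mathbb U(\omega_v)$, and every call to a compressor uses fresh independent randomness.

The last assumption is used only for lower bounds. Some such condition is needed, because a relay above all the nodes could run the optimization itself.

**Assumption 5.4 (balance).** Every child $v$ of the server has $\mu_v\le2/3$.

## 6 Theoretical Convergence Rates

Write $\|z\|_n^2:=\frac1n\sum_i\|z_i\|^2$, $\operatorname{Var}Z:=\mathrm E\|Z-\mathrm EZ\|^2$ and $H:=1+\ln n$. A routine is *$(u,b,\sigma)$-accurate* if it takes $u$ rounds and, for all inputs, its output $Z$ satisfies
$$\|\mathrm EZ-\bar z\|\le b\|z\|_n,\qquad\operatorname{Var}Z\le\sigma^2\|z\|_n^2 .$$
Given a bound $\zeta^2\ge\frac1n\sum_i\|\nabla f_i(x^0)\|^2$, define the start-up cost
$$T_{\rm init}:=\big\lceil(2W+2)\log_2(2+8\zeta^2/\varepsilon)\big\rceil .$$

### 6.1 General Trees

The first theorem reduces optimization to mean estimation.

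**Theorem 6.1.** Let Assumptions 5.1–5.3 hold, and let $\mathrm{SEND}_k$ be $(u_k,b_k,\sigma_k)$-accurate. Suppose that
$$\Gamma:=\sum_{k\ge0}2^kb_k+\Big(\sum_{k\ge0}4^k\sigma_k^2\Big)^{1/2}\qquad\text{and}\qquad U:=\sum_{k\ge0}2^{-k}u_k$$
are finite. Take $\gamma=1/((1+\sqrt2\,\Gamma)\widehat L)$ and $N=\lceil4\Delta/(\gamma\varepsilon)\rceil$, and compute $g^0$ with unit weights in $T_{\rm init}$ rounds. Then RELAY returns an $\varepsilon$-solution within
$$T_{\rm init}+4(1+\sqrt2\,\Gamma)\,U\,\frac{\widehat L\Delta}{\varepsilon}$$
rounds.

The next theorem is the main step. The parameter $\tau$ describes only how soon the server hears from *some* member of each set of nodes. This turns out to be enough to estimate the average over *all* nodes.

**Theorem 6.2.** Let Assumption 5.3 hold. For every tree and every $\delta\in(0,1]$, there are weights for which Algorithm 1 is
$$\Big(\Big\lceil\frac{2\tau}{\delta}\ln\frac{4n}{\delta}\Big\rceil,\ 2\delta,\ 3\delta\sqrt H\Big)\text{-accurate}.$$
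The weights depend only on $\delta$, the tree and the numbers $\omega_v$.

**Corollary 6.3.** Under Assumptions 5.1–5.3, RELAY finds an $\varepsilon$-solution in
$$T_{\rm init}+\mathcal O\Big(\frac{\widehat L\Delta}{\varepsilon}\,\tau\log^3n\Big)$$
rounds. The hidden constant is universal.

### 6.2 Lower Bound

**Theorem 6.4.** There are universal constants $c,C>0$ with the following property. Take a tree satisfying Assumption 5.4, with dropout on every edge. Let $Q\ge1$ and
$$\frac{\widehat L\Delta}{\varepsilon}\ge C\sqrt n,\qquad d\ge C\,\frac{\widehat L\Delta}{\varepsilon}\log\Big(nQ\tau\frac{\widehat L\Delta}{\varepsilon}\Big).$$
Consider any randomized method that makes at most $Q$ queries per node per round and runs for at most $c\,\tau\widehat L\Delta/\varepsilon$ rounds. Then there are functions satisfying Assumptions 5.1 and 5.2 on which $\mathrm E\|\nabla f(\widehat x)\|^2>\varepsilon$.

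The method may use local steps and arbitrary encodings. No span condition is imposed.

### 6.3 Layered Trees

A tree is *layered* if all nodes have depth $D$, and vertices of equal depth have the same number of children and the same compressor parameter. Tier $l$ consists of the $n_l$ vertices at depth $l$ and has parameter $\omega_l$. For nonempty $I\subseteq[D]$, define
$$\tau_{\{l\}}:=\frac{\omega_l}{\sqrt{n_l}},\qquad \tau_I:=\Big(\frac{\prod_{l\in I}\omega_l}{n_{\max I}}\Big)^{1/|I|}\quad\text{if }|I|\ge2 .$$

**Theorem 6.5.** Every layered tree satisfies $\tau\ge\frac38\max_I\tau_I$. Under Assumptions 5.1–5.3, RELAY finds an $\varepsilon$-solution on such a tree in
$$T_{\rm init}+\mathcal O_D\Big(\frac{\widehat L\Delta}{\varepsilon}\Big(1+\max_I\tau_I+H^{3/2}\max_{|I|=2}\tau_I\Big)\Big)$$
rounds. The last term is absent when $D=1$.

**Corollary 6.6.** Consider $D$ private hops, so that $n_l=n$ and $\omega_l=\omega$ for all $l$. In the regime of Theorem 6.4, and apart from $T_{\rm init}$, the worst-case round complexity is
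$$\Theta_D\Big(\frac{\widehat L\Delta}{\varepsilon}\Big(1+\frac{\omega}{n^{1/\max\{2,D\}}}\Big)\Big)$$
for $D\ne2$. For $D=2$, the same holds up to a factor $\mathcal O(\log^{3/2}n)$.

For instance, let $\omega=\sqrt n$. One hop slows gradient descent by a constant factor, and two hops by at most $\mathcal O(\log^{3/2}n)$. Three hops force a slowdown of order $n^{1/6}$.

### 6.4 Comparison with DASHA

Sampling can be treated as a tier. Attach the $m$ functions of each node as leaves, using dropout edges that are open with probability $B/m$. A leaf has to compute only when its edge is open, so each original node evaluates at most $2B$ gradients per round on average. The two single-tier terms are $\omega/\sqrt n$ and $(m/B-1)/\sqrt{nm}$, as in (1).

The following corollary says exactly when the single-tier terms dominate.

**Corollary 6.7.** The equality $\max_I\tau_I=\max_l\omega_l/\sqrt{n_l}$ holds for all $\omega_1,\dots,\omega_D$ if and only if
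$$n_l\ge n_1n_2\cdots n_{l-1}\qquad\text{for all }l=2,\dots,D.$$

This condition is automatic for two tiers. For deeper trees with $n_1\ge2$, it requires the tier sizes to grow doubly exponentially.

Two limitations remain. We do not know which of the logarithmic factors are necessary. Also, optimality is over the class $\mathbb U(\omega_v)$, so a method tailored to one particular compressor may do better.

## A Auxiliary Facts

1. If $f$ is $L$-smooth and $x^+=x-\gamma g$ with $\gamma>0$, then (Li et al., 2021)
$$f(x^+)\le f(x)-\frac\gamma2\|\nabla f(x)\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)\|x^+-x\|^2+\frac\gamma2\|g-\nabla f(x)\|^2.\tag{4}$$

2. If $G$ is geometric on $\{0,1,\dots\}$ with mean $\omega$, $\lambda>0$ and $\omega(\lambda-1)<1$, then
$$\mathrm E\lambda^G=\big(1+\omega(1-\lambda)\big)^{-1}.\tag{5}$$

3. If real random variables $X_i$ have nonnegative covariances, then $2\langle z_i,z_j\rangle\le\|z_i\|^2+\|z_j\|^2$ gives
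$$\operatorname{Var}\Big(\frac1n\sum_iX_iz_i\Big)\le\|z\|_n^2\,\max_i\frac1n\sum_j\operatorname{Cov}(X_i,X_j).\tag{6}$$

## B Compressor Facts

**Lemma B.1.** Let $Z$ be the output of Algorithm 1 on fixed inputs, and let $Z^*:=\frac1n\sum_i\phi_i(Y_i)z_i$. Under Assumption 5.3,
$$\mathrm EZ=\mathrm EZ^*,\qquad\operatorname{Var}Z\le\operatorname{Var}Z^*.$$

*Proof.* Number the compressor calls in their order of execution. Let call $a$ have input $y_a$, parameter $\omega_{(a)}$ and error $\xi_a$, which is its output minus its input. All other operations are linear, so
$$y_a=\bar y_a+\sum_{a'<a}c_{aa'}\xi_{a'},\qquad Z=\bar Z+\sum_ac_a\xi_a.$$
The vectors $\bar y_a,\bar Z$ and the scalars $c_{aa'},c_a$ are deterministic. They depend on the compressors only through the numbers $\omega_v$.

The errors are martingale differences. With $\eta_a:=\mathrm E\|\xi_a\|^2$, we therefore have
$$\mathrm EZ=\bar Z,\qquad\operatorname{Var}Z=\sum_ac_a^2\eta_a,\qquad\eta_a\le\omega_{(a)}\Big(\|\bar y_a\|^2+\sum_{a'<a}c_{aa'}^2\eta_{a'}\Big).$$
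For dropout, the last relation is an equality. By induction, dropout maximizes every $\eta_a$, and hence $\operatorname{Var}Z$.

It remains to identify $Z$ under dropout. Then $s_v^r=h_v^r$ if edge $v$ is open in round $r$, and $s_v^r=s_v^{r-1}$ otherwise. Extend the coin flips to rounds $r\le0$, where all $h_v^r$ and $s_v^r$ are zero. We get $s_v^r=h_v^{r-G}$, where $r-G$ is the last open round of $v$ up to round $r$.

Unroll this identity from the root, starting at round $u$. The round from which we look back on edge $v$ depends only on edges above $v$. The resulting lags are therefore independent and geometric, and $Z$ has the law of $\sum_ih_i^{u-Y_i}=Z^*$. ∎

**Lemma B.2.** Use dropout on every edge. Suppose the nodes of a nonempty set $A$ are informed in round 1, and information moves down freely and up through open edges. Let $R$ be the round in which the server is informed. Then $R$ has the law of $1+Y_A$, and $\operatorname{Var}R\le(\mathrm ER)^2$.

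*Proof.* Downward moves do not affect $R$. Indeed, by induction over the moves, every informed vertex lies in the subtree of a vertex that would be informed without them. We may thus ignore downward moves.

Let $1+S_v$ be the round in which $v$ is informed. Consider only vertices whose subtree meets $A$. Then $S_i=0$ for $i\in A$, and
$$S_v=\min_{c\text{ child of }v}(S_c+G_c),$$
where $G_c$ counts the consecutive closed rounds of edge $c$ starting at round $1+S_c$. Since $S_c$ depends only on edges below $c$, the variables $G_c$ are independent and geometric. Unrolling gives $S_o=Y_A$.

If $R>s+t$, no passage from $A$ to $o$ occurs within the first $s$ rounds, and none occurs entirely within the next $t$ rounds. These events are independent, so $\mathrm P(R>s+t)\le\mathrm P(R>s)\,\mathrm P(R>t)$. Summing over $s,t\ge0$ gives $\mathrm E[R(R+1)/2]\le(\mathrm ER)^2$, which implies the variance bound. ∎

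## C Theorems with Proofs

**Lemma C.1.** With unit weights, $\phi_i(y)=1$ for $y<u$, Algorithm 1 is $(u,b,b)$-accurate with $b^2=2^{1-u/(2W+2)}$.

*Proof.* Let $\lambda=1+1/(2W+2)$. By (5),
$$\mathrm E\lambda^{Y_i}=\prod_{w\preceq i}\big(1-\omega_w(\lambda-1)\big)^{-1}\le\big(1-W(\lambda-1)\big)^{-1}\le2.$$
Since $1+x\ge2^x$ on $[0,1]$, Markov's inequality gives $\mathrm P(Y_i\ge u)\le b^2$. Lemma B.1 and Jensen's inequality now yield
$$\mathrm E\|Z-\bar z\|^2\le\mathrm E\|Z^*-\bar z\|^2\le\frac1n\sum_i\mathrm P(Y_i\ge u)\|z_i\|^2\le b^2\|z\|_n^2.$$
This bounds both the squared bias and the variance. ∎

### C.1 Case of general trees

**Proof of Theorem 6.1.** Put $e^t:=g^t-\nabla f(x^t)$ and $x^N:=x^{N-1}-\gamma g^{N-1}$, and let
$$S:=\sum_{t<N}\mathrm E\|x^{t+1}-x^t\|^2.$$
Lemma C.1 gives $\mathrm E\|e^0\|^2\le\varepsilon/4$.

Let $k(s)$ be the index of the routine used at step $s$. Split the error of that call into its conditional mean $\beta^s$ given the past and a martingale difference $\xi^s$. For $k=k(s)$, accuracy and Assumption 5.2 give
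$$\mathrm E\|\beta^s\|^2\le b_k^2\widehat L^2E_s,\qquad\mathrm E\|\xi^s\|^2\le\sigma_k^2\widehat L^2E_s,\qquad\text{where }E_s:=\mathrm E\|x^s-x^{s-2^k}\|^2 .$$
For fixed $k$, the intervals $[s-2^k,s)$ with $k(s)=k$ are disjoint. By Cauchy–Schwarz,
$$\sum_{s<N:\,k(s)=k}E_s\le2^kS.\tag{7}$$

Unrolling the update gives
$$e^t-e^0=\sum_{s\in\mathcal P(t)}(\beta^s+\xi^s),$$
where $\mathcal P(t)$ contains the positive integers obtained from $t$ by clearing zero or more of its lowest nonzero binary digits. This set has at most one element with any given value of $k(s)$. Moreover, $s\in\mathcal P(t)$ only if $s\le t<s+2^{k(s)}$, so each $s$ is used for at most $2^{k(s)}$ values of $t$.

Orthogonality of the $\xi^s$ and (7) give
$$\sum_{t<N}\mathrm E\Big\|\sum_{s\in\mathcal P(t)}\xi^s\Big\|^2\le\widehat L^2S\sum_k4^k\sigma_k^2.$$
Minkowski's inequality over $k$ and (7) give
$$\Big(\sum_{t<N}\mathrm E\Big\|\sum_{s\in\mathcal P(t)}\beta^s\Big\|^2\Big)^{1/2}\le\widehat L\sqrt S\sum_k2^kb_k.$$
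Hence $\sum_{t<N}\mathrm E\|e^t-e^0\|^2\le\Gamma^2\widehat L^2S$, and
$$\sum_{t<N}\mathrm E\|e^t\|^2\le N\varepsilon/2+2\Gamma^2\widehat L^2S.$$

The function $f$ is $\widehat L$-smooth. Summing (4), we obtain
$$\frac\gamma2\sum_{t<N}\mathrm E\|\nabla f(x^t)\|^2\le\Delta-\Big(\frac1{2\gamma}-\frac{\widehat L}2-\gamma\Gamma^2\widehat L^2\Big)S+\frac{\gamma N\varepsilon}4 .$$
The bracket is nonnegative for our stepsize. Thus $\mathrm E\|\nabla f(\widehat x)\|^2\le2\Delta/(\gamma N)+\varepsilon/2\le\varepsilon$.

Routine $k$ is called at most $(N-1)/2^k$ times, and $N-1\le4\Delta/(\gamma\varepsilon)$. This gives the stated number of rounds. ∎

**Proof of Theorem 6.2.** Set
$$\theta:=\frac{\delta}{2\tau},\qquad\lambda:=1-\theta,\qquad u:=\Big\lceil\frac1\theta\ln\frac{4n}\delta\Big\rceil,\qquad P_v:=\mathrm E\lambda^{Y_v}=\prod_{w\preceq v}\frac1{1+\theta\omega_w}.$$
Call a vertex $v$ *weak* if
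$$P_v<\tfrac14\min\{1,\mu_v/\delta^2\}.$$
Call a node *muted* if it or one of its ancestors is weak. Muted nodes use $\phi_i=0$. The others use $\phi_i(y)=\lambda^y/P_i$ for $y<u$.

*Step 1: fewer than $\delta^2n$ nodes are muted.* Let $\Pi$ be a set of vertices, and let $A$ be the set of nodes in their subtrees. If $\mu(A)\ge\delta^2$, then
$$\sum_{v\in\Pi}P_v\ge\mathrm E\max_{v\in\Pi}\lambda^{Y_v}\ge\mathrm E\lambda^{Y_A}\ge1-\theta\,\mathrm EY_A\ge1-\frac{\theta\tau}{\delta}=\frac12.\tag{8}$$
Taking $\Pi=\{v\}$ shows that every weak vertex has $\mu_v<\delta^2$.

The topmost weak vertices have disjoint subtrees. Suppose their total mass is at least $\delta^2$. Adding them one at a time, we find a subfamily $\Pi$ with mass in $[\delta^2,2\delta^2)$. Then
$$\sum_{v\in\Pi}P_v<\sum_{v\in\Pi}\frac{\mu_v}{4\delta^2}<\frac12,$$
which contradicts (8).

*Step 2: covariances.* Put $X_i:=\lambda^{Y_i}/P_i$ for unmuted nodes and $X_i:=0$ for muted ones. For unmuted $i$ and $j$, independence of the edges gives $\mathrm EX_i=1$ and
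$$\operatorname{Cov}(X_i,X_j)=V_{i\wedge j},\qquad\text{where }V_v:=\mathrm E\lambda^{2Y_v}/P_v^2-1\ge0.$$
We claim that every vertex that is not weak satisfies
$$V_v\le4\delta^2/\mu_v.\tag{9}$$

If $\mu_v<\delta^2$, then $\lambda^{2Y_v}\le\lambda^{Y_v}$ gives $V_v\le1/P_v\le4\delta^2/\mu_v$.

Now let $\mu_v\ge\delta^2$. By (5), an edge with parameter $\omega$ contributes to $1+V_v$ the factor
$$\frac{(1+\theta\omega)^2}{1+\theta(2-\theta)\omega}=1+\frac{\theta^2\omega(\omega+1)}{1+\theta(2-\theta)\omega}.$$
Using (3), we get
$$\ln(1+V_v)\le\theta^2W_v(W_v+1)\le\frac{\theta^2\tau^2}{\mu_v}=\frac{\delta^2}{4\mu_v}\le\frac14 .$$
Thus $V_v\le\delta^2/(2\mu_v)$, and (9) is proved.

*Step 3: variance.* Fix an unmuted node $i$, and sort all nodes $j$ by increasing $\mu_{i\wedge j}$. The subtrees of the ancestors of $i$ are nested, so the $r$-th node has $n\mu_{i\wedge j}\ge r$. No ancestor of $i$ is weak. By (9),
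$$\frac1n\sum_j\operatorname{Cov}(X_i,X_j)\le4\delta^2\sum_{r=1}^n\frac1r\le4\delta^2H.$$
For $\widetilde Z:=\frac1n\sum_iX_iz_i$, inequality (6) gives $\operatorname{Var}\widetilde Z\le4\delta^2H\|z\|_n^2$. Step 1 and Cauchy–Schwarz give $\|\mathrm E\widetilde Z-\bar z\|\le\delta\|z\|_n$.

*Step 4: truncation.* An unmuted node has $P_i\ge1/(4n)$. Hence, for every node and every outcome,
$$|X_i-\phi_i(Y_i)|\le4n\lambda^u\le\delta.$$
It follows that $\|Z^*-\widetilde Z\|\le\delta\|z\|_n$. So $Z^*$ has bias at most $2\delta\|z\|_n$ and standard deviation at most $(2\sqrt H+1)\delta\|z\|_n\le3\delta\sqrt H\|z\|_n$. Lemma B.1 transfers both bounds to $Z$. ∎

**Proof of Corollary 6.3.** Let $k_0:=\lceil\log_2n\rceil$.

For $k\le k_0$, use Theorem 6.2 with $\delta=2^{-k}/H$. Then
$$2^kb_k=2/H,\qquad4^k\sigma_k^2=9/H,\qquad2^{-k}u_k=\mathcal O(\tau H^2).$$
There are $\mathcal O(H)$ such indices.

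For $k>k_0$, use Lemma C.1 with $u_k=\lceil(2W+2)(4k+1)\rceil$, so that $b_k,\sigma_k\le4^{-k}$. By (3), these indices contribute $\mathcal O((1+W)H/n)=\mathcal O(\tau)$ to $U$.

Altogether, $\Gamma=\mathcal O(1)$ and $U=\mathcal O(\tau H^3)$. Theorem 6.1 finishes the proof. ∎

### C.2 The lower bound

Write $x=(x_1,\dots,x_J)$ with $x_j\in\mathbb R^{d_0}$, and let $q_1,\dots,q_J\in\mathbb R^{d_0}$ be unit vectors. Fix a nondecreasing $C^2$ function $\Psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Define
$$\rho(y):=\frac{y}{\sqrt{1+\|y\|^2}},\qquad a_0:=1,\qquad a_j:=\langle q_j,\rho(x_j)\rangle,$$
$$\Lambda_j(x):=-\Psi(a_{j-1})(1+a_j),\qquad F(x):=\sum_{j=1}^J\Lambda_j(x)+\frac{\|x\|^2}8 .$$
We call $\Lambda_j$ the $j$-th *link*.

**Lemma C.2.**

1. $F(0)-\inf F\le2J$.
2. The sum of the odd links and the sum of the even links are $\ell_0$-smooth, for a universal constant $\ell_0\ge1$.
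3. If $a_J<1/2$, then $\|\nabla F(x)\|\ge1/10$.

*Proof.* The first claim follows from $-2\le\Lambda_j\le0$.

For the second, direct differentiation gives $|a_j|\le1$, $\|\nabla a_j\|\le1$ and $\|\nabla^2a_j\|\le6$. Each link therefore has a universally bounded Hessian. Links of equal parity involve disjoint blocks, so the same bound holds for their sum.

For the third, let $j$ be the first index with $a_j<1/2$. Put $y=x_j$ and $r=\sqrt{1+\|y\|^2}$. Then
$$\nabla_{x_j}F=\frac y4-\kappa\,\mathrm D\rho(y)\,q_j,\qquad\kappa=1+\Psi'(a_j)(1+a_{j+1})\ge1,$$
with $\kappa=1$ if $j=J$. The matrix $\mathrm D\rho(y)$ has eigenvalue $r^{-3}$ along $y$ and $r^{-1}$ on the orthogonal complement.

If $\|y\|\le1$, the gradient has norm at least $2^{-3/2}-1/4>1/10$.

If $\|y\|>1$, let $\alpha\in[0,\pi]$ be the angle between $y$ and $q_j$. Since $\|\rho(y)\|>1/\sqrt2$ and $a_j<1/2$, we have $\cos\alpha<1/\sqrt2$, so $\cos\alpha\le\sin\alpha$. The component of the gradient orthogonal to $y$ has length $X=\kappa\sin\alpha/r$. The component along $y$ is
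$$\|y\|/4-\kappa\cos\alpha/r^3\ge1/4-X/2.$$
One of the two is at least $1/6$. ∎

**Proof of Theorem 6.4.** By translation, we may take $x^0=0$.

*Step 1: the instance.* By Assumption 5.4, the subtrees of the server's children can be divided into two *sides*, each of mass at least $1/3$. To see this, take one subtree of mass at least $1/3$ if there is one. Otherwise, add subtrees until their mass first reaches $1/3$.

Let $A$ attain the maximum in Definition 1.1. Let side 1 be a side containing at least half of $A$, and let $A_1$ be that part of $A$. Let $A_0$ consist of all nodes of the other side, side 0. Then
$$\mu(A_0)\ge1/3,\qquad\mu(A_1)\ge\mu(A)/2,\qquad Y_{A_1}\ge Y_A.$$
Define
$$F_i(x):=\frac{\|x\|^2}8+\sum_{b\in\{0,1\}}\frac{\mathbf 1[i\in A_b]}{\mu(A_b)}\sum_{j\equiv b\ (\mathrm{mod}\ 2)}\Lambda_j(x).$$
The average of the $F_i$ is $F$. The root mean square of their smoothness constants is at most
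$$\frac14+\ell_0\sqrt{3+\frac2{\mu(A)}}\le\ell:=\frac{3\ell_0}{\sqrt{\mu(A)}}.$$

Set
$$\eta:=\frac{20\ell\sqrt\varepsilon}{\widehat L},\qquad f_i(x):=\frac{\widehat L\eta^2}{\ell}F_i(x/\eta),\qquad K:=\Big\lfloor\frac{\widehat L\Delta}{1600\,\ell\varepsilon}\Big\rfloor,\qquad J:=2K.$$
Since $\ell\le3\ell_0\sqrt n$, a large enough $C$ ensures $K\ge16$. By Lemma C.2, Assumptions 5.1 and 5.2 hold. Moreover, $\|\nabla f(x)\|^2\ge4\varepsilon$ whenever $a_J<1/2$. Here and below, $a_j$ is evaluated at $x/\eta$.

Draw the $q_j$ independently and uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$, where
$$d_0:=\lceil32\ln(4J(nQT+1))\rceil$$
and $T$ is the number of rounds. The hypothesis on $d$ ensures $Jd_0\le d$. The functions ignore any remaining coordinates.

*Step 2: levels.* Give every vertex an integer *level*, initially zero. Update the levels in the three phases of each round as follows.

1. Each vertex raises its level to the largest level of its ancestors, if that is larger.
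2. A node of $A_b$ whose level does not have parity $b$ increases it by one.
3. Each open edge raises the parent's level to the child's level, if that is larger.

The levels depend only on the dropout coins.

By induction, no level on side $b$ exceeds the least integer of parity $b$ that is at least the server's level. Hence the server gains at most one level per round. When it reaches an even level $\nu$, level $\nu+1$ first appears in the next round, at the nodes of $A_1$. That level must then travel to the server.

By Lemma B.2 and the independence of the coins across rounds, reaching level $J$ takes at least $R_1+\dots+R_K$ rounds, where the $R_k$ are independent copies of $1+Y_{A_1}$. Chebyshev's inequality and the variance bound of that lemma give
$$\mathrm P\Big(\sum_kR_k\le\frac K2\,\mathrm ER_1\Big)\le\frac4K\le\frac14.$$
Also, for a universal $c>0$,
$$\frac K2\,\mathrm ER_1\ge c\,\frac{\widehat L\Delta}{\varepsilon}\sqrt{\mu(A)}\,(1+\mathrm EY_A)=c\,\tau\frac{\widehat L\Delta}{\varepsilon}\ge T.$$
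So, with probability at least $3/4$, the server's final level is below $J$.

*Step 3: levels bound knowledge.* Consider a modified run, in which a node of level $\nu$ receives answers computed with all links $j>\nu$ deleted. The level is taken after the increase in phase 2. A closed edge delivers zero whatever was submitted. By induction, everything known to a vertex of level $\nu$ in this run is a function of the coins, the method's random seed, and $q_1,\dots,q_\nu$.

Consequently, a point chosen by such a vertex is independent of $q_j$ for $j>\nu$, conditionally on the coins. Since $\|\rho\|\le1$, Hoeffding's inequality gives $\mathrm P(a_j>1/4)\le e^{-d_0/32}$. There are at most $nQT$ queries and one output. By a union bound, with probability at least $3/4$, all these points have $a_j\le1/4$ for every $j$ above the level of the vertex that chose them.

On this event, the modified run coincides with the true run. Indeed, a querying node of $A_b$ has a level $\nu$ of parity $b$, so its deleted links have $j\ge\nu+2$. For these links $a_{j-1}\le1/4$, so their values and gradients vanish at the query.

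The events of Steps 2 and 3 hold together with probability at least $1/2$. The output then has $a_J\le1/4$. Thus $\mathrm E\|\nabla f(\widehat x)\|^2\ge2\varepsilon$ on average over the $q_j$, and hence for some fixed choice of them. ∎

### C.3 Case of layered trees

**Proof of Theorem 6.5.**

*The bound on $\tau$.* Inequality (3) gives $\tau\ge\tau_{\{l\}}$ for every $l$.

Let $|I|\ge2$ and $\tau_I>0$, and put $u=\lfloor\tau_I/2\rfloor$. If $Y_{[n]}<u$, then some vertex of tier $\max I$ has a path to the root on which every edge is shorter than $u$. An edge of tier $l$ is shorter than $u$ with probability at most $u/\omega_l$. Therefore
$$\mathrm P(Y_{[n]}<u)\le n_{\max I}\prod_{l\in I}\frac u{\omega_l}=\Big(\frac u{\tau_I}\Big)^{|I|}\le\frac14 .$$
Hence $\tau\ge1+\mathrm EY_{[n]}\ge1+3u/4\ge3\tau_I/8$.

*An unbiased routine.* Run Algorithm 1 on a single edge for $u$ rounds, with the constant weight $1/\mathrm P(G<u)$. By Lemma B.1, this simulates an unbiased compressor with parameter
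$$\omega[u]:=\frac1{\mathrm P(G<u)}-1=\frac1{(1+1/\omega)^u-1},$$
where $\omega[u]=0$ if $\omega=0$. For $u\ge3$, the binomial theorem gives
$$\omega[u]\le\min\{\omega/u,\ (3\omega/u)^3\}.\tag{10}$$

Now run Algorithm 1 on the whole tree with duration one, using the simulated compressors and the weights $\phi_i(0)=\prod_l(1+\omega_l[u])$. The edges of a tier work in parallel, so this takes $Du$ rounds.

By Lemma B.1, the routine is unbiased. If $i\wedge j$ lies in tier $l'$, the coefficients of $z_i$ and $z_j$ in $nZ^*$ have covariance
$$\prod_{l\le l'}(1+\omega_l[u])-1=\sum_{\emptyset\ne I\subseteq[l']}\ \prod_{l\in I}\omega_l[u].$$
For fixed $i$, a fraction $1/n_l$ of the nodes $j$ have $i\wedge j$ in tier $l$ or deeper. By (6), the routine is $(Du,0,\sigma(u))$-accurate with
$$\sigma(u)^2=\sum_{I\ne\emptyset}M_I(u),\qquad M_I(u):=\frac{\prod_{l\in I}\omega_l[u]}{n_{\max I}}.$$

*Choice of durations.* For $\mathrm{SEND}_k$, use this routine with the least integer $u=\widetilde u_k\ge3$ that meets all the following requirements. In each case, we bound $4^kM_I(\widetilde u_k)$ by (10).

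- **$|I|\ge3$.** Require $\widetilde u_k\ge\tau_I2^{3k/4}$. Then $4^kM_I\le4^k2^{-9k/4}=2^{-k/4}$. This requirement adds $\mathcal O(\tau_I)$ to $\sum_k2^{-k}\widetilde u_k$.

- **$I=\{l\}$.** With $y:=2^k/\sqrt{n_l}$, require $\widetilde u_k\ge\omega_l\min\{y^{3/2},y^{3/4}\}$. Then $4^kM_I=y^2\omega_l[\widetilde u_k]$ is at most $y^{1/2}$ for $y\le1$ and at most $27y^{-1/4}$ for $y\ge1$. Its sum over $k$ is $\mathcal O(1)$. The requirement adds $\tau_{\{l\}}\sum_k\min\{y^{1/2},y^{-1/4}\}=\mathcal O(\tau_{\{l\}})$.

- **$I=\{l,l'\}$ with $l<l'$.** For the at most $H$ indices with $2^k<\sqrt{n_l}$, require $\widetilde u_k\ge\tau_I2^k\sqrt H$. Then $4^kM_I\le1/H$ for each of them, and the requirement adds at most $\tau_IH^{3/2}$. For the other indices, the previous case gives $\widetilde u_k\ge\omega_l$. Hence $\omega_l[\widetilde u_k]\le1$ and $M_I\le M_{\{l'\}}$.

Summing over $I$, we get $\Gamma=\mathcal O_D(1)$ and
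$$U=D\sum_k2^{-k}\widetilde u_k=\mathcal O_D\Big(1+\max_I\tau_I+H^{3/2}\max_{|I|=2}\tau_I\Big).$$
Theorem 6.1 finishes the proof. ∎

**Proof of Corollary 6.6.** Here $\tau_I=\omega/n^{1/\max\{2,|I|\}}$, which is largest for $I=[D]$. The tree is balanced because $n\ge2$. The lower bound follows from Theorem 6.4, the inequality $\tau\ge1$, and the first part of Theorem 6.5. The upper bound is the second part of Theorem 6.5. For $D\ge3$, the pair term is absorbed, since $H^{3/2}/\sqrt n=\mathcal O(n^{-1/3})$. ∎

**Proof of Corollary 6.7.** For $|I|\ge2$ and $l=\max I$, the definitions give
$$\tau_I=\Big(\prod_{a\in I}\tau_{\{a\}}\Big)^{1/|I|}\Big(\frac{\prod_{a\in I\setminus\{l\}}n_a}{n_l}\Big)^{1/(2|I|)}.$$
Under the stated condition, the second factor is at most one, so $\tau_I\le\max_a\tau_{\{a\}}$.

If the condition fails at $l$, take $\omega_a=\sqrt{n_a}$ for all $a$ and $I=[l]$. Every single-tier term then equals one, while $\tau_I>1$. ∎
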